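# A Short Proof of Uniform Convergence over Data Dependent Hypothesis Classes

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Cannon, Ettinger, Hush and Scovel that bounds error deviance over a data dependent hypothesis class in terms of its shatter coefficient. We weight each dichotomy by the probability that it occurs, and control the resulting exponential sum by exchanging one training point with one ghost point. The only probabilistic inequalities used are those of Jensen and Markov. The proof treats all ghost sample sizes at once and gives a slightly stronger theorem: the factor $e^{2\epsilon}$ disappears, and the shatter coefficient is replaced by the expected number of dichotomies.

**Keywords:** Statistical Learning Theory, Data Dependent Classes, Shatter Coefficient, Uniform Convergence, Exchangeable Pairs

## 1. Introduction

The VC theorem concerns a class of classifiers that is fixed before the data are seen. Gat (1999) allowed the class to depend on the sample, and obtained a bound by counting functions. Cannon et al. (2002) replaced this count by a shatter coefficient $S_{n/m}(\mathcal F)$. Their main result, Theorem 3 of that paper, states that for all $m>n$ and $\epsilon>0$,

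$$
\mathcal P_{Z_n}\Big(\sup_{f\in\mathcal F_{z_n}}|\mu(f)-\hat\mu_1(f)|>\epsilon\Big)\le 2S_{n/m}(\mathcal F)\,e^{2\epsilon}\,e^{-(\frac1n+\frac1{m-n})^{-1}\epsilon^2}.\tag{1}
$$

Here $\mathcal F_{z_n}$ is the class selected by the $n$-sample $z_n$, and $\mu(f)$ and $\hat\mu_1(f)$ are the true and empirical means of $f$. Their proof applies Vapnik's ghost sample lemma, permutes the combined sample at random, identifies a hypergeometric distribution, and then invokes the inequality of Serfling (1974). Foster et al. (2019) later obtained a bound for bounded losses in terms of a transductive Rademacher complexity. They too use a ghost sample lemma followed by a concentration inequality for sampling without replacement.

We show that neither tool is needed. The quantity $\frac1n+\frac1{m-n}$ in Equation 1 is the amount by which the difference of the training and ghost means falls when a one in the training sample trades places with a zero in the ghost sample. This observation gives a differential inequality for a finite sum, and integrating it gives the theorem.

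The ingredients have precedents. Introducing a ghost sample through Jensen's inequality is standard. Catoni (2004) and Portier (2026) use it in place of the ghost sample lemma to prove VC bounds, and our weights on dichotomies play the role of Catoni's exchangeable priors. For fixed classes the expected number of dichotomies appears in the annealed entropy bounds of Vapnik (1998). Bounding the derivative of a moment generating function by a transposition is the method of exchangeable pairs of Chatterjee (2007), which Maillard and Saumard (2026) have applied to suprema of permuted sums. Lemma 2 below is an instance of Chatterjee's argument in which binary values reduce the calculation to an identity between two numbers. Our contribution is to combine these ideas into a direct proof of Equation 1 with its exact exponent.

Section 2 contains the definitions and the entire proof. Section 3 records the consequence for classification, and Section 4 compares the argument with the alternatives.

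## 2. Uniform convergence by a single exchange

We follow the notation of Cannon et al. (2002). Let $\mu$ be a probability measure on $Z$, and let $\mathcal P_{Z_n}=\mu^n$ be the product measure on $Z_n=Z^n$. A data dependent class $\mathcal F$ assigns to each $z_n\in Z_n$ a class $\mathcal F_{z_n}$ of measurable functions $f:Z\to\{0,1\}$. The assignment may depend on the order of the sample.

Fix integers $m>n\ge1$ and draw $z_m=(z_m(1),\dots,z_m(m))$ from $\mathcal P_{Z_m}$, writing $\mathcal E$ for expectation. The first $n$ points form the training sample $z_n$ and the rest form the ghost sample. Let $\hat\mu_1(f)$ and $\hat\mu_2(f)$ be the averages of $f$ over these two samples, and let $\mu(f)=\int f\,d\mu$.

**Definition 1** *Write $w_n\subset z_m$ when every entry of the $n$-tuple $w_n$ is an entry of $z_m$. The set of dichotomies of $z_m$ is*

$$
V(z_m)=\Big\{\big(f(z_m(1)),\dots,f(z_m(m))\big):\ f\in\mathcal F_{w_n},\ w_n\subset z_m\Big\}\subseteq\{0,1\}^m.
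$$

*Its cardinality is denoted $\mathcal N_n(z_m,\mathcal F)$, and the shatter coefficient is $S_{n/m}(\mathcal F)=\sup_{z_m}\mathcal N_n(z_m,\mathcal F)$.*

This is the definition of Cannon et al., with subsets of the sample written as binary vectors.

We assume that the events $\{v\in V(z_m)\}$ and the event in Equation 1 are measurable for the completed product measures. This holds under their image admissible Suslin condition. Indeed, each event is then a finite union of projections of jointly measurable sets along a Suslin parameter space, and such projections are universally measurable (Dudley, 1999).

For $v\in\{0,1\}^m$ put

$$
D(v)=\frac1n\sum_{i\le n}v_i-\frac1{m-n}\sum_{i>n}v_i,\qquad\text{and let}\qquad c=\frac1n+\frac1{m-n}.
$$

We first prove a statement about finite sums.

**Lemma 2** *Let $p:\{0,1\}^m\to[0,\infty)$ be invariant under permutations of the coordinates, and let $M(t)=\sum_v p(v)e^{tD(v)}$. Then for all real $t$,*

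$$
M(t)\le M(0)\,e^{ct^2/4}.
$$

**Proof** We may assume that $p$ is not identically zero, so that $M>0$. The term $p(v)e^{tD(v)}$ is symmetric in the first $n$ coordinates and also in the last $m-n$. When summed against it, the two averages in $D(v)$ can therefore be replaced by $v_1$ and $v_m$. Thus

$$
M'(t)=\sum_v D(v)\,p(v)e^{tD(v)}=\sum_v(v_1-v_m)\,p(v)e^{tD(v)}=A-B,
$$

where $A$ and $B$ are the parts of the sum $M(t)$ with $(v_1,v_m)=(1,0)$ and $(v_1,v_m)=(0,1)$ respectively. Exchanging $v_1$ and $v_m$ maps the vectors in $A$ bijectively to those in $B$, preserves $p$, and lowers $D$ by $c$. Hence $A=e^{ct}B$, and

$$
|M'(t)|=(A+B)\,\frac{|e^{ct}-1|}{e^{ct}+1}=(A+B)\tanh\frac{c|t|}2\le M(t)\,\frac{c|t|}2.
$$

Integrating $(\log M)'$ from $0$ to $t$ gives the result. ■

The main theorem follows by taking $p(v)$ to be the probability that the dichotomy $v$ occurs.

**Theorem 3** *For all $m>n$ and $\epsilon>0$,*

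$$
\mathcal P_{Z_n}\Big(\sup_{f\in\mathcal F_{z_n}}|\mu(f)-\hat\mu_1(f)|>\epsilon\Big)\le 2\,\mathcal E\big(\mathcal N_n(z_m,\mathcal F)\big)\,e^{-(\frac1n+\frac1{m-n})^{-1}\epsilon^2}.
$$

*Since $\mathcal N_n(z_m,\mathcal F)\le S_{n/m}(\mathcal F)$ and $e^{2\epsilon}\ge1$, Equation 1 follows.*

**Proof** Let $p(v)=\mathcal P_{Z_m}\big(v\in V(z_m)\big)$. Permuting the points of $z_m$ preserves $\mathcal P_{Z_m}$ and the collection of tuples $w_n\subset z_m$, and so applies the same permutation to each vector in $V(z_m)$. Hence $p$ is permutation invariant and Lemma 2 applies, with

$$
M(t)=\mathcal E\Big(\sum_{v\in V(z_m)}e^{tD(v)}\Big),\qquad M(0)=\mathcal E\big(\mathcal N_n(z_m,\mathcal F)\big).
$$

Fix $z_n$ and $f\in\mathcal F_{z_n}$. Whatever the ghost sample, the values of $f$ on $z_m$ form a vector $v\in V(z_m)$ with $D(v)=\hat\mu_1(f)-\hat\mu_2(f)$. The mean of $\hat\mu_2(f)$ over the ghost sample is $\mu(f)$, so Jensen's inequality gives, for all real $t$,

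$$
e^{t(\hat\mu_1(f)-\mu(f))}\le\mathcal E\Big(e^{t(\hat\mu_1(f)-\hat\mu_2(f))}\,\Big|\,z_n\Big)\le\mathcal E\Big(\sum_{v\in V(z_m)}e^{tD(v)}\,\Big|\,z_n\Big).
$$

Call the right side $G_t(z_n)$. It does not depend on $f$, and its mean is $M(t)$. For $t>0$, the event in the theorem implies $G_t+G_{-t}>e^{t\epsilon}$. By Markov's inequality and Lemma 2, its probability is at most

$$
e^{-t\epsilon}\big(M(t)+M(-t)\big)\le 2M(0)\,e^{ct^2/4-t\epsilon}.
$$

At $t=2\epsilon/c$ this equals $2M(0)e^{-\epsilon^2/c}$. ■

## 3. Classification

Let $Z=X\times\{0,1\}$, let $\mathcal C_{z_n}$ be a data dependent class of classifiers $g:X\to\{0,1\}$, and let $\mathcal F_{z_n}$ consist of their loss functions $(x,y)\mapsto I_{\{g(x)\ne y\}}$. The true and empirical means of the loss are the generalization error $e(g)$ and the empirical error $\hat e(g)$. The usual argument turns Theorem 3 into a bound on estimation error.

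**Corollary 4** *Let $\hat g$ minimize $\hat e$ over $\mathcal C_{z_n}$, and let $0<\delta<1$. With probability at least $1-\delta$,*

$$
e(\hat g)-\inf_{g\in\mathcal C_{z_n}}e(g)\le 2\sqrt{\Big(\frac1n+\frac1{m-n}\Big)\log\frac{2\,\mathcal E\big(\mathcal N_n(z_m,\mathcal F)\big)}{\delta}}.
$$

**Proof** Apply Theorem 3 with $\epsilon$ equal to the square root. Outside an event of probability at most $\delta$, every $g\in\mathcal C_{z_n}$ satisfies $e(\hat g)\le\hat e(\hat g)+\epsilon\le\hat e(g)+\epsilon\le e(g)+2\epsilon$. ■

Cannon et al. (2002, Section 6) anticipate a role for expectations in shatter bounds. In the present argument the expectation arises at no extra cost, as the total weight $M(0)$.

## 4. A comparison with other proofs

The original proof imports two substantial results. The ghost sample lemma rests on the fact that a binomial variable is at least its mean minus one with probability at least one half. It shifts $\epsilon$ by $1/(m-n)$, which is the origin of the factor $e^{2\epsilon}$. Here one application of Jensen's inequality takes its place. Serfling's inequality rests on a martingale for sampling without replacement and on Hoeffding's lemma for bounded variables. Lemma 2 replaces it, together with the conditioning on the combined sample, the hypergeometric count, and the estimates that simplify the exponent.

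The new proof also supplies the leading constant as stated. Cannon et al. apply Serfling's one-sided bound to a two-sided tail without doubling it. That step fails, for example, for one draw from the population $\{0,1\}$, where the sample mean always differs from the population mean by $1/2$. Restoring the factor in their argument gives a leading constant of 4. Theorem 3 shows that their constant 2 is nevertheless correct.

When $m=2n$ there is a familiar argument of about the same length as ours. After Jensen's inequality, one pairs the two samples and attaches an independent random sign to each pair (see, for example, Portier, 2026). For other $m$ only $r=\min(n,m-n)$ pairs are available. They lead to the exponent $r\epsilon^2/2$, which is strictly smaller than the required $r(m-r)\epsilon^2/m$. Catoni (2004) replaces pairs by blocks of equal size, which requires $n$ to divide $m$. A single exchange needs no matching between the samples, so our proof has no divisibility condition and no cases.

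One could also deduce Lemma 2 from the comparison of sampling with and without replacement of Hoeffding (1963, Theorem 4), applied to the smaller sample, or from a martingale bound such as that of Lee and Kim (2026, Lemma 4). These routes can give a better exponent, and we do not claim that the exponent in Equation 1 is optimal. However, each needs Hoeffding's lemma and then a further argument to handle the dependence. The proof of Lemma 2 is about as long as that of Hoeffding's lemma alone.

To summarize, the data dependent VC theorem follows from two facts: the ghost mean is unbiased, and the probability that a dichotomy occurs is unchanged when its coordinates are permuted.
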